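# Sampled Tikhonov Regularization with Limited Memory: Convergence, Sharp Error Bounds and Parameter Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled Tikhonov method `sTik` of Slagel, Chung, Chung, Kozak and Tenorio converges almost surely to a Tikhonov solution, provided that it keeps the curvature of every sampled block and that its effective regularization parameter has a positive limit. We show that the first requirement can be dropped: curvature may be discarded in an arbitrary way. We then prove finite-sample bounds for uniform random sampling and a fixed parameter. For the limited-memory method `slimTik` with $r$ stored blocks, the mean square error exceeds the minimax value by a factor of at most $1+\log(r+1)$. In sufficiently high dimension a factor of order $\log r$ does occur. Discounting the stored blocks removes this factor and attains the minimax value exactly, for every $r$ and at every iteration. With an explicit extra term, the bound for the discounted method also covers adaptively chosen parameters. Finally, we give a parameter rule for which a limit need not be assumed. Under uniform random sampling, and given an interval containing the full-data discrepancy parameter, it makes `slimTik` converge almost surely to the corresponding nonzero solution at the rate $k^{-1/2+\varepsilon}$.

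## 1. Introduction

Many inverse problems are too large for the forward model and the data to be held in memory, so a reconstruction has to be assembled from one block of rows at a time. We consider the linear model $b=Ax_{\rm true}+\epsilon$ with $A\in\mathbb R^{m\times n}$, and the Tikhonov solution

$$x(\lambda)=\arg\min_x\ \|Ax-b\|^2+\lambda\|Lx\|^2,\tag{1}$$

where $\lambda>0$ and $L$ has full column rank.

Slagel, Chung, Chung, Kozak and Tenorio [1] introduced `sTik` for this setting. Their main theorem [1, Section 2.1] states that, under uniform random sampling, its iterates converge almost surely to $x(\lambda)$ whenever the effective regularization parameter tends to $\lambda$. The theorem gives no rate, and it assumes that the parameter settles. It also needs the curvature of all past blocks, which is unaffordable when $n$ is large. The large computations in [1], and the network training method in [5], therefore use a limited-memory variant, `slimTik`. An asymptotic analysis of `slimTik` and mean square error bounds at a fixed iteration are posed as open problems in [1].

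Chung, Chung, Slagel and Tenorio [2] later proved convergence up to a horizon for a related method with constant damping, a fixed regularization parameter and no stored blocks. They also note that decaying damping gives almost sure convergence when the parameter is fixed (see also [3, 4]), and they leave the analysis of parameter updates open. We address memory, rates and parameter updates together.

**Problem formulation.** As in [1], let $W_1,\dots,W_M\in\mathbb R^{m\times\ell}$ satisfy $\sum_iW_iW_i^\top=I$, and put $A_i=W_i^\top A$ and $b_i=W_i^\top b$. Block $\tau(k)$ is read at iteration $k$, and we write $H_k=A_{\tau(k)}^\top A_{\tau(k)}$. *Random sampling* means that the $\tau(k)$ are independent and uniform on $\{1,\dots,M\}$. *Random cyclic sampling* means that each epoch of $M$ iterations follows a uniformly random permutation. The data are fixed, and expectations refer to the sampling. We write $\|x\|_S^2=x^\top Sx$.

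For a target parameter $\lambda>0$, set $\mu=\lambda/M$, $x_*=x(\lambda)$ and

$$\xi_k=A_{\tau(k)}^\top\big(b_{\tau(k)}-A_{\tau(k)}x_*\big)-\mu L^\top Lx_*,\qquad \sigma^2=\mathbb E\,\xi_1^\top(L^\top L)^{-1}\xi_1,$$

with $\tau(1)$ uniform. By the normal equations of (1), the $M$ possible values of $\xi_k$ sum to zero. Thus $\sigma^2$ measures the variance of the sample gradient at the solution.

**Overview and outline.** Section 2 extends the convergence theorem for `sTik` to every memory rule (Theorem 2.1). For random sampling and a fixed parameter, it shows that a discounted version of `slimTik` attains the minimax error $\sigma^2/(\mu^2k)$ (Theorem 2.2), and that the worst-case loss of the original `slimTik` has exact order $\log r$ (Theorem 2.3). Theorem 2.4 treats the first epoch of random cyclic sampling. Section 3 gives the convergent parameter rule, and Section 4 concludes. All proofs are in the appendices.

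## 2. Iterative sampling methods with limited memory

Let $\lambda_0=0$ and $\lambda_k=\sum_{i\le k}\Lambda_i$. We always require $\lambda_k>0$ for $k\ge1$, but the updates $\Lambda_k$ may be negative. The *effective parameter* is $M\lambda_k/k$. Starting from any $x_0$, we consider

$$x_k=x_{k-1}-\big(\lambda_kL^\top L+S_k\big)^{-1}\Big(A_{\tau(k)}^\top\big(A_{\tau(k)}x_{k-1}-b_{\tau(k)}\big)+\Lambda_kL^\top Lx_{k-1}\Big),\tag{2}$$

where $S_0=0$ and

$$S_k=R_k+H_k,\qquad 0\preceq R_k\preceq S_{k-1}.\tag{3}$$

The matrix $R_k$ is the curvature retained from the past. We call any sequence satisfying (3) a *memory rule*. With $H_i=0$ for $i\le0$, the main examples are:

- `sTik`, where $R_k=S_{k-1}$;
- `slimTik` with memory $r$, where $R_k=\sum_{i=k-r}^{k-1}H_i$;
- *discounted* `slimTik` with memory $r$, where
$$R_k=\sum_{i=k-r}^{k-1}\Big(\prod_{j=i+1}^k\min\{1,\lambda_{j-1}/\lambda_j\}\Big)H_i.$$

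The first two are from [1]. The third has the same storage as `slimTik` and requires a linear solve of the same size. For constant $\Lambda_k$, it simply gives block $i$ the weight $i/k$.

**Theorem 2.1.** *Let $\tau(1),\tau(2),\dots$ be any sequence in which each index has limiting frequency $1/M$. Let $\{R_k\}$ be any memory rule, and let $\lambda>0$.*

*(i) If $M\lambda_k/k\to\lambda$, then $x_k\to x(\lambda)$.*

*(ii) If $A^\top b\ne0$ and $x_k\to x(\lambda)$, then $M\lambda_k/k\to\lambda$.*

The statement is deterministic, so $R_k$ and $\Lambda_k$ may depend on the samples in any way. The frequency condition holds almost surely for random sampling and always for random cyclic sampling. Taking $R_k=S_{k-1}$ recovers the convergence theorem for `sTik`. The same hypothesis on the parameters now suffices for `slimTik`, for windows of varying length, and for low-rank truncations of the curvature.

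### 2.1. Random sampling

We first consider memory rules satisfying

$$\lambda_kR_k\preceq\lambda_{k-1}S_{k-1}\quad\text{for all }k.\tag{4}$$

Discounted `slimTik` satisfies (4) for every $r$ and every parameter sequence.

**Theorem 2.2.** *Assume random sampling. Let $\lambda_k$ and $R_k$ be functions of $\tau(1),\dots,\tau(k)$ that satisfy (3) and (4).*

*(i) For every target $\lambda>0$ and every $k\ge1$,*

$$\mathbb E\,\|L(\lambda_kx_k-k\mu x_*)\|^2\le\sum_{j=1}^k\Big(\sigma_j^2+\mathbb E\Big[\frac{(\lambda_j-j\mu)^2}{\lambda_j}\|x_*\|_{S_j}^2\Big]\Big)\tag{5}$$

*with $\sigma_j=\sigma$. If $\lambda_j$ and $R_j$ depend only on $\tau(1),\dots,\tau(j-1)$, one may take*

$$\sigma_j^2=\mathbb E\,\xi_j^\top\big(L^\top L+R_j/\lambda_j\big)^{-1}\xi_j\le\sigma^2.\tag{6}$$

*In particular, if $\Lambda_j=\mu$ for all $j$, then*

$$\mathbb E\,\|L(x_k-x_*)\|^2\le\frac{\sigma^2}{\mu^2k}.\tag{7}$$

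*(ii) Fix $k$, $\mu>0$ and $c<1$. No estimator based on $M$, the matrices $A_i$, $L$, $\lambda$ and the pairs $(\tau(j),b_{\tau(j)})$, $j\le k$, satisfies $\mathbb E\|L(\hat x-x_*)\|^2\le c\,\sigma^2/(\mu^2k)$ on all problems with $\lambda=M\mu$.*

It is in the sense of (ii) that we call $\sigma^2/(\mu^2k)$ the minimax value. Beyond $\sigma$ and $\mu$, the bound (7) has no dependence on $n$, $r$, $x_0$ or the block norms.

Inequality (5) allows $\Lambda_k$ to be chosen after the current block has been seen. For discounted `slimTik` we have $\|x_*\|^2_{S_j}\le(r+1)\|b\|^2$. Hence, for fixed $r$, the mean square error remains $O(1/k)$ if the effective parameter stays above a positive constant and has mean square distance $O(1/k)$ from $\lambda$.

The original `slimTik` need not satisfy (4). It obeys (7) both for $r=0$ and for unlimited memory, so one might expect (7) to hold in between, at least up to a constant. This is false.

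**Theorem 2.3.** *Consider* `slimTik` *with memory $r$, random sampling and $\Lambda_k=\mu$. Put $p=r+1$.*

*(i) The bound (7) holds for $k\le p$. For $k\ge p$, with $k'=\min\{k,p^2\}$,*

$$\mathbb E\,\|L(x_k-x_*)\|^2\le\Big(1+\frac{k'}{k}\log\frac{k'}{p}\Big)\frac{\sigma^2}{\mu^2k}.$$

*(ii) There is an absolute constant $T_0$ such that, for all integers $T\ge T_0$ and $p\ge T^9$, some problem with $L=I$ and $\sigma=1$ satisfies, at $k=Tp$,*

$$\mathbb E\,\|x_k-x_*\|^2\ge10^{-4}\,(\log T)\,\frac{\sigma^2}{\mu^2k}.$$

Taking $T=\lfloor p^{1/9}\rfloor$ shows that the worst ratio of the error of `slimTik` to the minimax value, over all problems and iterations, is $\Theta(\log r)$ as $r\to\infty$. By (i), the loss is transient: for fixed $r$ the factor tends to one, uniformly over all problems.

### 2.2. Random cyclic sampling

The large experiments in [1] run for a single epoch. A bound of the same form holds in that range.

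**Theorem 2.4.** *Assume random cyclic sampling, and let $\lambda_k$ and $R_k$ be as in Theorem 2.2. For $k\le M$, inequality (5) holds with $\sigma_j=\sigma$ and with its right-hand side multiplied by $(1+2k/M)^2$.*

### 2.3. Connections to stochastic approximation methods

For $r=0$ and a fixed parameter, (2) is a stochastic proximal point method. In that case (7) follows from the known one-step inequality for that method [6, 7, 8]. For `sTik`, (7) is immediate from the closed form of the iterates in [1]. We claim no novelty for these two cases. What Theorems 2.2 and 2.3 add is the treatment of intermediate memory, where the preconditioner and the iterate depend on the same past samples, and of adaptive parameters.

Similarly, almost sure convergence for fixed memory and a fixed parameter is already indicated in [2]. Theorem 2.1 allows arbitrary memory rules and parameter sequences. It is in the spirit of results for linear stochastic approximation that assume only convergence of sample averages [13].

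Discounting old curvature is classical in recursive least squares [12]. Condition (4) identifies an amount of discounting that yields the exact constant.

The proof of Theorem 2.2(i) also applies when block $i$ is drawn with probability $\pi_i$ and rescaled by $(M\pi_i)^{-1/2}$, because the $\xi_k$ remain independent and centered. For $L=I$ and $\pi_i=\|A_i\|_F^2/\|A\|_F^2$, the right-hand side of (7) is at most

$$\|A\|_F^2\,\|Ax_*-b\|^2/(\lambda^2k).$$

For single rows, the bound for tail-averaged Kaczmarz ridge regression [9, Theorem 5] has $2/(k-k_b)$ in place of $1/k$, plus a term that decays with the burn-in time $k_b$.

### 2.4. An illustration

Formula (6) shows how memory improves the guarantee in early iterations. Let $n=1$, $L=1$, $A_i^\top A_i=h$ for all $i$, and $\Lambda_j=\mu$. For discounted `slimTik` with $r\le k$ and $2\le j\le k$,

$$\frac{R_j}{\lambda_j}\ge\frac{h\min\{r,j-1\}}{2j\mu}\ge\frac{rh}{4k\mu}.$$

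Therefore

$$\mathbb E\,|x_k-x_*|^2\le\frac{\sigma^2}{\mu^2k}\Big(\frac1k+\frac1{1+rh/(4k\mu)}\Big).$$

For $h/\mu=10^4$, $k=100$ and $r=2$, this is less than three percent of the bound (7).

## 3. Sampled regularization parameter selection

By Theorem 2.1, a parameter rule must make the effective parameter converge. The rules in [1] use the residual of the current block, and their stabilization is observed numerically. We instead use a running model of the total misfit. Let $Q_0=0$ and

$$Q_k(x)=Q_{k-1}(x)-\|x-x_{k-1}\|^2_{S_{k-1}-R_k}+\|A_{\tau(k)}x-b_{\tau(k)}\|^2.\tag{8}$$

For `slimTik`, this replaces the misfit of a discarded block by its tangent at the last iterate. Partly linearized models of this kind underlie implicit follow-the-regularized-leader methods [10, 11].

The quadratic $Q_k$ has Hessian $2S_k$, and $x_k$ minimizes $Q_k(x)+\lambda_k\|Lx\|^2$. Indeed, if this holds at step $k-1$, then

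$$Q_k(x)=Q_{k-1}(x_{k-1})-2\lambda_{k-1}\langle Lx_{k-1},L(x-x_{k-1})\rangle+\|x-x_{k-1}\|_{R_k}^2+\|A_{\tau(k)}x-b_{\tau(k)}\|^2,\tag{9}$$

and the normal equations give (2). Formula (9) also shows that evaluating the model requires storing only one extra scalar.

**Cumulative discrepancy principle.** Fix a target squared residual $\Delta>0$ and bounds $0<\lambda_{\min}\le\lambda_{\max}<\infty$. At step $k$, first form $R_k$. Let $x_k(t)$ minimize $Q_k(x)+t\|Lx\|^2$. Take $\lambda_k$ to be the smallest solution of

$$Q_k(x_k(t))=k\Delta/M,\qquad k\lambda_{\min}/M\le t\le k\lambda_{\max}/M.\tag{10}$$

If there is no solution, the difference of the two sides has constant sign. Take the lower endpoint if the left side is larger, and the upper endpoint otherwise.

**Theorem 3.1.** *Assume random sampling and $A^\top b\neq0$. Suppose that $\|Ax(\lambda)-b\|^2=\Delta$ for some $\lambda\in[\lambda_{\min},\lambda_{\max}]$. Let $R_k$ be any memory rule that is determined by $\tau(1),\dots,\tau(k)$ before $\lambda_k$ is selected by (10). Then, almost surely, for every $\varepsilon>0$,*

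$$\|x_k-x(\lambda)\|+|M\lambda_k/k-\lambda|=O(k^{-1/2+\varepsilon}).$$

*The implied constant may depend on the problem, on $\varepsilon$ and on the sample path.*

The theorem covers `sTik` and `slimTik` with any $r\ge0$. The limit is the solution selected by the discrepancy principle for the full problem, although the full residual is never formed. In [14, 15], by comparison, the discrepancy principle serves as a stopping rule for stochastic iterations, while [16] updates the Tikhonov parameter using the full operator.

## 4. Conclusions

Sampled Tikhonov iterates converge under the same condition on the parameters, whatever curvature is discarded. The memory rule does affect the finite-sample error. For random sampling and a fixed parameter, an undiscounted window can lose a factor of order $\log r$, whereas a discounted window is exactly minimax. Under the assumptions of Theorem 3.1, the condition on the parameters can be enforced with one additional stored scalar.

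The example behind Theorem 2.3(ii) has very large dimension and block norms. It rules out a uniform constant but does not predict a loss on typical imaging problems. The sharp factor in fixed dimension remains open, as do bounds for later epochs of random cyclic sampling and analogues of Theorem 3.1 for UPRE and GCV.

## Appendix A. Proofs for Section 2

The change of variables $x\mapsto(L^\top L)^{1/2}x$ reduces the upper bounds and convergence statements to $L=I$, which we assume in both appendices. Put

$$e_k=x_k-x_*,\quad d_k=\lambda_k-k\mu,\quad w_k=\lambda_kx_k-k\mu x_*=\lambda_ke_k+d_kx_*,\quad F_k=S_{k-1}-R_k\succeq0.$$

Equation (2) reads $(\lambda_kI+S_k)x_k=(\lambda_{k-1}I+R_k)x_{k-1}+A_{\tau(k)}^\top b_{\tau(k)}$. Equivalently,

$$w_k+S_ke_k=w_{k-1}+R_ke_{k-1}+\xi_k,\qquad w_0=0.\tag{A.1}$$

Summation gives

$$(\lambda_kI+S_k)e_k+d_kx_*=\Xi_k+y_k,\qquad \Xi_k=\sum_{j\le k}\xi_j,\quad y_k=-\sum_{j\le k}F_je_{j-1}.\tag{A.2}$$

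With $h=\max_i\|A_i\|_F^2$, we also have

$$\operatorname{tr}S_k+\sum_{j\le k}\operatorname{tr}F_j=\sum_{j\le k}\operatorname{tr}H_j\le kh.\tag{A.3}$$

### Proof of Theorem 2.1

The frequency condition gives $\Xi_k=o(k)$.

(i) Let $P_k=k\mu I+S_k$, $z_k=P_k^{-1}y_k$ and $\eta_k=e_k-z_k$. By (A.2),

$$\eta_k=(\lambda_kI+S_k)^{-1}(\Xi_k-d_kx_*-d_kz_k).$$

Since $d_k=o(k)$, there are numbers $\varepsilon_k\to0$ with $\|\eta_k\|\le\varepsilon_k(1+\|z_k\|)$.

Let $V_k=y_k^\top P_k^{-1}y_k=\|z_k\|_{P_k}^2$, so that $V_1=0$. For $k\ge2$, write $B=(k-1)\mu I+R_k=P_{k-1}-F_k$. Then $B\preceq P_k$ and $y_k=Bz_{k-1}-F_k\eta_{k-1}$. Consequently,

$$\begin{aligned}V_k\le y_k^\top B^{-1}y_k&=\|z_{k-1}\|_B^2-2z_{k-1}^\top F_k\eta_{k-1}+\|F_k\eta_{k-1}\|_{B^{-1}}^2\\&\le V_{k-1}+\eta_{k-1}^\top(F_k+F_kB^{-1}F_k)\eta_{k-1}\\&\le V_{k-1}+(1+h/\mu)(\operatorname{tr}F_k)\|\eta_{k-1}\|^2.\end{aligned}$$

The last step uses $\|F_k\|\le\operatorname{tr}F_k\le(k-1)h$. As $V_k\ge k\mu\|z_k\|^2$, we obtain

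$$\|z_k\|\le\beta_k\Big(1+\max_{1\le j<k}\|z_j\|\Big),\qquad\beta_k^2=\frac{1+h/\mu}{k\mu}\sum_{j=2}^k\varepsilon_{j-1}^2\operatorname{tr}F_j.$$

By (A.3), $\beta_k\to0$. Once $\beta_k\le1/2$, we have $\|z_k\|\le\max\{1,\max_{j<k}\|z_j\|\}$, so $z_k$ is bounded. Hence $z_k\to0$, $\eta_k\to0$ and $e_k\to0$.

(ii) Rewrite (A.2) as $d_kx_k=\Xi_k+y_k-(k\mu I+S_k)e_k$. If $e_k\to0$, the right side is $o(k)$ by (A.3). Since $x_k\to x_*\ne0$, it follows that $d_k=o(k)$. ∎

### An energy identity

Define $U_k=\|w_k\|^2+\lambda_k\|e_k\|_{S_k}^2$. Fix $k$, and put $a=w_{k-1}+\xi_k$ and $v=w_k/\lambda_k$, so that $v-e_k=(d_k/\lambda_k)x_*$. Take the inner product of (A.1) with $2w_k=2\lambda_kv$, and use

$$\begin{aligned}2\langle w_k,w_k-a\rangle&=\|w_k\|^2-\|a\|^2+\|w_k-a\|^2,\\2v^\top S_ke_k&=\|v\|_{S_k}^2+\|e_k\|_{S_k}^2-\|v-e_k\|_{S_k}^2,\\2v^\top R_ke_{k-1}&=\|v\|_{R_k}^2+\|e_{k-1}\|_{R_k}^2-\|v-e_{k-1}\|_{R_k}^2.\end{aligned}$$

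This gives, on every sample path,

$$\begin{aligned}U_k={}&\|a\|^2+\lambda_k\|e_{k-1}\|_{R_k}^2+\frac{d_k^2}{\lambda_k}\|x_*\|_{S_k}^2\\&-\|w_k-a\|^2-\lambda_k\|v-e_{k-1}\|_{R_k}^2-\lambda_k\|v\|_{H_k}^2.\end{aligned}\tag{A.4}$$

### Proof of Theorem 2.2

(i) By (4) and (A.4),

$$U_k\le U_{k-1}+2\langle w_{k-1},\xi_k\rangle+\|\xi_k\|^2+\frac{d_k^2}{\lambda_k}\|x_*\|_{S_k}^2.\tag{A.5}$$

The inner product has mean zero. Summation proves (5) with $\sigma_j=\sigma$, and (7) is the case $d_j=0$.

For (6), keep the first two negative terms of (A.4). Minimizing over $w_k$ shows that

$$\|w_k-a\|^2+\|w_k-\lambda_ke_{k-1}\|^2_{R_k/\lambda_k}\ge\|a-\lambda_ke_{k-1}\|_\Gamma^2,\qquad\Gamma=I-(I+R_k/\lambda_k)^{-1}.$$

Under the additional hypothesis, $\Gamma$ and $a-\lambda_ke_{k-1}-\xi_k$ are determined by $\tau(1),\dots,\tau(k-1)$. The right side therefore has expectation at least $\mathbb E\|\xi_k\|_\Gamma^2$. Subtracting this from $\sigma^2$ gives (6).

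(ii) Take $n=\ell=1$, $L=1$, $A_i=\zeta>0$ and $b_i=g_i/\zeta$, with $M>k$. Then $x_*=\bar g/(\zeta^2+\mu)$, where $\bar g$ is the mean of the $g_i$, and $\sigma^2=M^{-1}\sum_i(g_i-\bar g)^2$.

Draw $\vartheta\sim\mathcal N(0,s^2)$ and, given $\vartheta$, independent $g_i\sim\mathcal N(\vartheta,1)$. The average of $\sigma^2$ is at most one. The estimator sees at most $k$ of the $g_i$, so the posterior variance of $\bar g$ is at least $(1-k/M)^2/(k+s^{-2})$. We may assume $c\ge0$. Averaging the proposed bound over this prior yields

$$\frac{(1-k/M)^2}{(k+s^{-2})(\zeta^2+\mu)^2}\le\frac c{\mu^2k}.$$

Letting $M,s\to\infty$ and $\zeta\to0$ gives $c\ge1$. ∎

### Proof of Theorem 2.3(i)

For $k\le p$ nothing has been discarded. Thus $U_k=\lambda_k\Xi_k^\top(\lambda_kI+S_k)^{-1}\Xi_k\le\|\Xi_k\|^2$, and $\mathbb EU_k\le k\sigma^2$.

Let $D_k=\|e_k\|_{H_k}^2+\|e_k-e_{k-1}\|_{R_k}^2$. Since $d_k=0$ and $v=e_k$, identity (A.4) gives

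$$\mathbb EU_k\le\mathbb EU_{k-1}+\sigma^2+\mu\,\mathbb E\|e_{k-1}\|_{R_k}^2-k\mu\,\mathbb ED_k.\tag{A.6}$$

Use $\mu\|e_{k-1}\|_{R_k}^2\le U_{k-1}/(k-1)$, divide by $k$, and sum from $p+1$. For all $k\ge p$,

$$\frac{\mathbb EU_k}k+\mu\sum_{t=p+1}^k\mathbb ED_t\le\sigma^2\Big(1+\log\frac kp\Big).\tag{A.7}$$

As $U_k\ge k^2\mu^2\|e_k\|^2$, this proves the claim for $k\le p^2$.

Now let $j>p^2$. The stacked vector $(A_{\tau(i)}e_{j-1})_{i=j-r}^{j-1}$ is a sum of $r$ vectors indexed by $t=j-r,\dots,j-1$. The $t$-th vector has entries $A_{\tau(i)}(e_t-e_{t-1})$ for $i<t$, $A_{\tau(t)}e_t$ for $i=t$, and zero for $i>t$. Its squared norm is at most $D_t$. Hence

$$\|e_{j-1}\|_{R_j}^2\le r\sum_{t=j-r}^{j-1}D_t.$$

Here $j-r\ge p+1$, and each $t$ occurs for at most $r$ values of $j$. Summing (A.6), we get for $k>p^2$

$$\mathbb EU_k\le\mathbb EU_{p^2}+(k-p^2)\sigma^2+\mu r^2\sum_{t=p+1}^k\mathbb ED_t-\mu\sum_{t=p^2+1}^kt\,\mathbb ED_t.$$

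The terms with $t>p^2$ have a nonpositive total. Applying (A.7) at $p^2$ to the remaining terms gives $\mathbb EU_k\le\sigma^2(k+p^2\log p)$. ∎

### Proof of Theorem 2.3(ii)

An error component is barely damped by the growth of $\lambda_t$ while a stored block gives it curvature much larger than $\lambda_t$. We build a problem in which the error passes, almost without loss, from each such block to a younger one.

**Step 1: the problem.** Put $K=Tp$, $\mu=1/K$, $c=1/T$ and $q=1-T^{-2}$. Then $\lambda_t=t/K$. Let $\Omega$ be a set of $pK^2$ labels, and let $\Omega_*\subset\Omega$ consist of $TK^2$ *special* labels.

Choose unit vectors $f_0,f_1\in\mathbb R^2$ with inner product $\sqrt q$. For $I\subset\Omega$, let $u_I\in\mathcal U=(\mathbb R^2)^{\otimes\Omega}$ be the tensor product with factor $f_1$ on $I$ and $f_0$ elsewhere. Then

$$\langle u_I,u_J\rangle=q^{|I\triangle J|/2}.\tag{A.8}$$

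Define a finite tree with root $o$. Its other nodes are the lists $v=(J,\omega_1,\dots,\omega_j)$, where $j\ge0$, $J\subset\Omega_*$, and the $\omega_i$ are distinct elements of $\Omega_*\setminus J$. The parent $v^-$ is obtained by deleting the last entry, and is $o$ when $j=0$. Write $[v]=J\cup\{\omega_1,\dots,\omega_j\}$. If $j\ge1$, call $\omega_j$ the *host* of $v$. The node carries an unknown $x_v\in\mathcal U^{\otimes(j+1)}$, and the root carries $x_o\in\mathbb R$.

Let $I\subset\Omega$ have $p$ elements. Call $v$ *active for $I$* if either

- $j=0$ and $I\cap\Omega_*=J$, or
- $j\ge1$ and $(I\cap\Omega_*)\setminus[v^-]=\{\omega_j\}$.

Every node has at most one active child, and an active node has none. The pairs $(v^-,v)$ with $v$ active are therefore disjoint. Define

$$C_Ix=\big(c\,x_{v^-}-u_I^\top x_v\big)_{v\text{ active for }I},$$

where $u_I^\top$ contracts the last tensor factor. By disjointness, $C_I$ is onto. Let $n_I$ be the dimension of its range. For each $I$, introduce auxiliary unknowns $(a_{I,\omega})_{\omega\in I}$ in that range, restricted to the subspace $\sum_{\omega\in I}a_{I,\omega}=0$. As in additive secret sharing, they will hide $C_I$ unless all labels of $I$ are present. The full unknown is $(x,a)$, with the Euclidean norm and $L=I$.

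There is one block for each $(\omega,s)\in\Omega\times\{\pm1\}$, and $\lambda=M\mu$. For a large number $\rho$, the block consists of:

- *host rows* $x_v$ for every $v$ with host $\omega$, with zero data;
- *coupling rows* $\rho C_Ix+\rho^2a_{I,\omega}$ for every $I\ni\omega$, with zero data;
- the row $x_o/\rho$, with datum $s\rho$.

Pad the blocks with zero rows to a common size. Then $A^\top b=0$, so $x_*=0$. Writing $\tau(t)=(\omega(t),s(t))$, we have $\xi_t=s(t)\mathbf 1_o$, where $\mathbf 1_o$ is the unit vector at the root. Thus $\sigma=1$ and $\sigma^2/(\mu^2K)=K$.

By linearity, $e_K=\sum_is(i)e_K^{(i)}$, where

$$(\lambda_iI+S_i)e_i^{(i)}=\mathbf 1_o,\qquad(\lambda_tI+S_t)e_t^{(i)}=(\lambda_{t-1}I+R_t)e_{t-1}^{(i)}\quad(t>i).\tag{A.9}$$

These vectors depend only on the labels, and the signs are independent of the labels. Hence

$$\mathbb E\|e_K\|^2=\sum_{i=1}^K\mathbb E\|e_K^{(i)}\|^2.\tag{A.10}$$

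**Step 2: a good event.** Fix $i$ with $p\le i\le K/2$. Call $t\in[1,K]$ special if $\omega(t)\in\Omega_*$, which has probability $T/p$. Consider the following conditions:

- (a) the labels $\omega(1),\dots,\omega(K)$ are distinct;
- (b) there are at most $2T^2$ special times, and any two are more than $T^5$ apart;
- (c) any $\lfloor p/2\rfloor$ consecutive times in $[1,K]$ include a special time;
- (d) no special time lies within $T^5$ of $i-p$, $i$ or $K$.

Condition (a) fails with probability at most $1/p$. By Chebyshev's inequality and a union bound, (b) fails with probability at most $T^{-2}+KT^5(T/p)^2\le T^{-2}+T^{-1}$. For (c), cut $[1,K]$ into at most $5T$ complete intervals of length $\lfloor p/4\rfloor$ and a remainder. It suffices that each complete interval contain a special time, which fails with probability at most $5Te^{-T/5}$. Condition (d) fails with probability at most $9T^{-3}$.

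For large $T$, all four conditions hold with probability at least $1/2$. Fix such a label sequence, and let $I_t=\{\omega(t-p+1),\dots,\omega(t)\}$ for $t\ge i$.

**Step 3: the limit $\rho\to\infty$.** Let $\mathcal J_t$ map $(x,a)$ to $\sqrt{\lambda_t}\,(x,a)$ followed by the rows of the blocks read at times $t-p+1,\dots,t$. We place these rows in a fixed space with one slot for each time $1,\dots,K$, and fill unused slots with zeros. Let $\Pi_t$ be the orthogonal projection onto the range of $\mathcal J_t$. Let $\mathcal D_t$ multiply the first component by $\sqrt{\lambda_{t-1}/\lambda_t}$ and leave the slots unchanged. Then

$$\mathcal J_t^\top\mathcal J_t=\lambda_tI+S_t,\qquad\mathcal J_t^\top\mathcal D_t\mathcal J_{t-1}=\lambda_{t-1}I+R_t.$$

So (A.9) becomes

$$\mathcal J_ie_i^{(i)}=\Pi_i\big(\lambda_i^{-1/2}\mathbf 1_o,0\big),\qquad\mathcal J_te_t^{(i)}=\Pi_t\mathcal D_t\mathcal J_{t-1}e_{t-1}^{(i)}.\tag{A.11}$$

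We claim that $\Pi_t$ converges to the projection onto the sum of three spaces, supported on disjoint groups of coordinates:

- $\mathcal V_1$, consisting of $\sqrt{\lambda_t}\,x$ together with its host rows in the window, subject to $C_{I_t}x=0$;
- $\mathcal V_2$, consisting of the vectors $a$ with $a_{I,\omega}=0$ whenever $\omega\in I\cap I_t$;
- $\mathcal V_3$, consisting of arbitrary values in the coupling rows of the window.

If $I\ne I_t$, some label of $I$ is absent from the window. The variables $a_{I,\omega}$ with $\omega\in I\cap I_t$ are then unconstrained. Thus any values of size $O(\rho)$ in these coupling rows can be produced or cancelled with $a=O(1/\rho)$. In the coupling rows for $I_t$, a fixed zero-sum vector is produced with $a=O(\rho^{-2})$. A fixed constant vector is produced with $x=O(1/\rho)$, because $C_{I_t}$ is onto. It follows that every vector of $\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3$ is a limit of vectors in the range of $\mathcal J_t$.

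If $n_x$ is the dimension of the $x$-space, this sum has dimension

$$(n_x-n_{I_t})+p\,n_{I_t}+\sum_{I\ne I_t}(p-1)n_I=n=\operatorname{rank}\mathcal J_t.$$

Approximating a basis now proves the claim.

We may therefore pass to the limit in (A.11), and the limiting vectors lie in $\mathcal V_1$. The $x$-part of $e_t^{(i)}$ converges to the minimizer $\bar x_t$ of

$$\sum_v\Big(\alpha_t(v)\|x_v\|^2-2\langle\widehat X_{t-1}(v),x_v\rangle\Big)\quad\text{subject to }C_{I_t}x=0.\tag{A.12}$$

Here $\alpha_t(v)=\lambda_t+1$ if $v$ has a host in $I_t$, and $\alpha_t(v)=\lambda_t$ otherwise. Initially $\widehat X_{i-1}=\mathbf 1_o$. Call $X_t(v)=\alpha_t(v)\bar x_t(v)$ the *load* of $v$. For $t>i$, we have $\widehat X_{t-1}(v)=X_{t-1}(v)$, unless the host of $v$ leaves the window at step $t$. In that case $\widehat X_{t-1}(v)=\lambda_{t-1}\bar x_{t-1}(v)$.

Problem (A.12) separates into active pairs and single nodes. A node outside the active pairs keeps its load unless its host leaves.

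**Step 4: transfer across one edge.** Suppose that $v$ is active at steps $t',\dots,t''$, whose number is between $T^5$ and $p$. Suppose that no host of $v$ or $v^-$ leaves during these steps, and that $\alpha_t(v)/\alpha_t(v^-)\ge\theta\ge1$ throughout. Let the incoming loads be $X$ at $v^-$ and $0$ at $v$. We claim that

$$\|X_{t''}(v)\|^2\ge\frac{1+q}2\,(1-e^{-T})\,\frac{\theta}{1+c^2\theta}\,\|X\|^2.\tag{A.13}$$

Abbreviate the loads of $v^-$ and $v$ by $X_t$ and $Y_t$. With a Lagrange multiplier $\nu_t$, (A.12) gives

$$X_t=X_{t-1}-c\nu_t,\qquad Y_t=Y_{t-1}+\nu_t\otimes u_{I_t}.$$

Put $s_t=u_{I_t}^\top Y_t$ and $s_{t'-1}=0$. By (a) and (A.8), $\langle u_{I_j},u_{I_t}\rangle=q^{t-j}$ for $t'\le j\le t\le t''$. Therefore

$$s_t=qs_{t-1}+\nu_t,\qquad\|Y_t\|^2=\|Y_{t-1}\|^2+\|s_t\|^2-q^2\|s_{t-1}\|^2.$$

The constraint reads $cs_t=\gamma_tX_t$, where $\gamma_t=c^2\alpha_t(v)/\alpha_t(v^-)$. Set $Z_t=X_t+cs_t$ and $g_t=\gamma_t/(1+\gamma_t)$. Then

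$$cs_t=g_tZ_t,\qquad Z_{t'}=X,\qquad Z_{t+1}=\big(1-(1-q)g_t\big)Z_t,$$

where the last formula defines $Z_{t''+1}$. We have $g_t\ge g:=c^2\theta/(1+c^2\theta)\ge c^2/2$. Hence $\|Z_{t''+1}\|^2\le e^{-T}\|X\|^2$. Moreover, $\|Z_t\|^2-\|Z_{t+1}\|^2\le2(1-q)g_t\|Z_t\|^2$. It follows that

$$\|Y_{t''}\|^2\ge(1-q^2)\sum_{t=t'}^{t''}\|s_t\|^2\ge\frac{(1+q)g}{2c^2}\big(\|X\|^2-\|Z_{t''+1}\|^2\big),$$

which proves (A.13). For large $T$, the factor in (A.13) is at least $1-2T^{-2}$ when $\theta=1$, and at least $\theta/2$ when $1\le\theta\le T/2$.

**Step 5: following the error.** Let $J=I_i\cap\Omega_*$, which is nonempty by (c). Let $t_1<\dots<t_N$ be the special times in $(i,K]$, and put $t_{N+1}=K+1$. Define $v_j=(J,\omega(t_1),\dots,\omega(t_j))$ for $0\le j\le N$. Let $t_0\le t_1$ be the first step after $i$ at which a special label enters or leaves the window.

Labels are distinct and leave in their order of arrival. So, among the steps $i,\dots,K$, the node $v_0$ is active exactly on $[i,t_0-1]$, and $v_j$ is active exactly on $[t_j,t_{j+1}-1]$ for $j\ge1$. By (b), (c) and (d), each of these intervals has between $T^5$ and $p/2$ steps.

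Until $v_j$ becomes active, its subtree is decoupled from the rest of the tree and carries zero load. The node $v_0$ keeps its load during $[t_0,t_1-1]$. For $j\ge2$, the host of $v_{j-1}$ leaves at step $t_{j-1}+p\ge t_{j+1}$, after the transfer to $v_j$ is complete. Thus Step 4 applies to each edge in turn.

For the edge $(v_0,v_1)$ we have $t\le i+p\le2i$, so $\alpha_t(v_1)/\alpha_t(v_0)\ge1/\lambda_t\ge K/(2i)$. We take $\theta=K/(2i)$ there, and $\theta=1$ on the other $N\le2T^2$ edges. Since $\alpha_K(v_N)=2$, for large $T$ we get

$$\|\bar x_K(v_N)\|^2\ge\frac14\,(1-2T^{-2})^{2T^2}\frac K{4i}\ge\frac{e^{-5}K}{16\,i}.$$

There are finitely many label sequences. By Step 2 and (A.10),

$$\liminf_{\rho\to\infty}\mathbb E\|e_K\|^2\ge\frac{e^{-5}K}{32}\sum_{p\le i\le K/2}\frac1i\ge\frac{e^{-5}K}{32}\log\frac T2>10^{-4}K\log T.$$

A sufficiently large finite $\rho$ gives the required problem. ∎

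### Proof of Theorem 2.4

If $M=1$, then $\xi_1=0$ and (A.5) suffices. Let $M\ge2$. In the first epoch, $\mathbb E\|\xi_j\|^2=\sigma^2$ and

$$\mathbb E[\xi_{j+1}\mid\tau(1),\dots,\tau(j)]=-\frac{\Xi_j}{M-j},\qquad\mathbb E\|\Xi_j\|^2=\frac{j(M-j)}{M-1}\sigma^2.$$

Let $\kappa_{j+1}$ be the root mean square norm of this conditional mean. For $j<k\le M$ we have $j/(M-1)\le k/M$, so

$$\sum_{j=1}^k\kappa_j\le\sigma\sqrt{\frac kM}\sum_{j=0}^{k-1}(M-j)^{-1/2}\le\frac{2k}M\sigma\sqrt k.$$

Let $B_k\ge k\sigma^2$ be the right side of (5) with $\sigma_j=\sigma$, and put $u_k=(\mathbb EU_k)^{1/2}$. By (A.5) and the Cauchy–Schwarz inequality,

$$u_k^2\le(u_{k-1}+\kappa_k)^2+B_k-B_{k-1}.$$

Induction gives $u_k\le\sqrt{B_k}+\sum_{j\le k}\kappa_j\le(1+2k/M)\sqrt{B_k}$. ∎

## Appendix B. Proof of Theorem 3.1

Put $\delta=\Delta/M$, $\phi_k(x)=\|A_{\tau(k)}x-b_{\tau(k)}\|^2$ and $\phi(x)=\|Ax-b\|^2/M$. Then $\phi(x_*)=\delta$. Let

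$$\nu_k=k/\lambda_k,\qquad\nu_*=1/\mu,\qquad\theta_k=1-\mu\nu_k=d_k/\lambda_k.$$

Both $\nu_k$ and $\nu_*$ lie in $[\nu_-,\nu_+]=[M/\lambda_{\max},M/\lambda_{\min}]$. Define

$$\mathcal L_k(x,\nu)=k\|x\|^2+\nu\big(Q_k(x)-k\delta\big).$$

The iterate $x_k$ minimizes $\mathcal L_k(\cdot,\nu_k)$. By the selection rule, $\nu_k$ maximizes $\mathcal L_k(x_k,\cdot)$ on $[\nu_-,\nu_+]$. In particular,

$$\theta_k\big(Q_k(x_k)-k\delta\big)\le0.\tag{B.1}$$

Set $\Psi_k=\mathcal L_k(x_k,\nu_k)$ and $G_k=k\|x_*\|^2-\Psi_k$. Below, $C$ denotes deterministic constants.

We use the martingale strong law [17, Theorem 2.18]: if $\Delta_j$ are square-integrable martingale differences and $\gamma>0$, then $\sum_{j\le k}\Delta_j=o(k^\gamma)$ almost surely on the event $\sum_jj^{-2\gamma}\,\mathbb E[\Delta_j^2\mid\text{past}]<\infty$.

**Step 1: the gap controls the error.** By (8), $Q_k\le\sum_{j\le k}\phi_j$. Since $Q_k$ is convex, $\mathcal L_k(x_*,\nu_k)\ge\Psi_k+k\|e_k\|^2$. Hence

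$$k\|e_k\|^2\le G_k+\nu_kZ_k,\qquad Z_k=\sum_{j\le k}\big(\phi_j(x_*)-\delta\big).\tag{B.2}$$

For $k\ge2$, use $\Psi_k\ge\mathcal L_k(x_k,\nu_{k-1})$, formula (9) and $\nu_{k-1}\lambda_{k-1}=k-1$ to obtain

$$\Psi_k\ge\Psi_{k-1}+(k-1)\|x_k-x_{k-1}\|^2+\|x_k\|^2+\nu_{k-1}\big(\phi_k(x_k)-\delta\big).\tag{B.3}$$

Thus $\Psi_k\ge\Psi_1-(k-1)\nu_+\delta$. As $\Psi_1$ takes finitely many values, (B.2) shows that $\|x_k\|\le C$ for all $k\ge1$.

**Step 2: a recursion for the gap.** The function $x\mapsto\|x\|^2+\nu_{k-1}(\phi_k(x)-\delta)$ is convex, and its gradient at $x_{k-1}$ is bounded. Replace it in (B.3) by its tangent at $x_{k-1}$ and complete the square. This gives

$$\Psi_k\ge\Psi_{k-1}+\|x_{k-1}\|^2+\nu_{k-1}\big(\phi(x_{k-1})-\delta\big)+N_k-N_{k-1}-C/k,$$

where $N_k=\sum_{j=2}^k\nu_{j-1}\big(\phi_j(x_{j-1})-\phi(x_{j-1})\big)$.

Since $x_*$ minimizes $\phi(x)+\mu\|x\|^2$, we have $\phi(x)-\delta\ge\mu(\|x_*\|^2-\|x\|^2)$. Together with (B.1), this implies

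$$\|x_*\|^2-\|x_{k-1}\|^2-\nu_{k-1}\big(\phi(x_{k-1})-\delta\big)\le\theta_{k-1}\big(\|x_*\|^2-\|x_{k-1}\|^2\big)\le\frac{\theta_{k-1}G_{k-1}}{k-1}.$$

Let $Y_k=\max\{G_k+N_k,0\}$. The $\theta_k$ are bounded, so $1+\theta_{k-1}/(k-1)\ge0$ for large $k$. For such $k$, the last two displays give

$$Y_k\le\Big(1+\frac{\theta_{k-1}}{k-1}\Big)Y_{k-1}+\frac{|\theta_{k-1}N_{k-1}|}{k-1}+\frac Ck.\tag{B.4}$$

By (B.2),

$$k\|e_k\|^2\le Y_k+(\nu_k-\nu_*)Z_k+(\nu_*Z_k-N_k).\tag{B.5}$$

**Step 3: the rate.** All estimates in this step hold almost surely. The martingales $N_k$, $Z_k$ and $\Xi_k$ have bounded increments, so they are $O(k^{1/2+\varepsilon})$ for every $\varepsilon>0$. Since $\theta_k\le1-\mu\nu_-<1$, iterating (B.4) gives $Y_k=O(k^\beta)$ for a deterministic $\beta<1$. By (B.5),

$$\|e_k\|=O(k^{-a})\tag{B.6}$$

for some deterministic $a\in(0,1/2)$.

Suppose that (B.6) holds for a given $a\in(0,1/2)$. Partial summation with (A.3) gives $y_k=O(k^{1-a})$. Since $x_*\ne0$, equation (A.2) then gives $d_k=O(k^{1-a})$. Therefore

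$$|\theta_k|+|\nu_k-\nu_*|+|M\lambda_k/k-\lambda|=O(k^{-a}).\tag{B.7}$$

We now bound the three terms in (B.5). The products of the multipliers in (B.4) are bounded, so $Y_k=O(k^{1/2-a+\varepsilon})$. The second term has the same bound, by (B.7). The third is a martingale whose $j$-th increment, for $j\ge2$, is at most $C(\|e_{j-1}\|+|\nu_{j-1}-\nu_*|)$ in absolute value. This quantity is determined by the past and is $O(j^{-a})$. By the strong law, the third term is also $O(k^{1/2-a+\varepsilon})$.

Thus (B.6) holds with every exponent below $1/4+a/2$. Repeating the argument shows that (B.6) and (B.7) hold for every $a<1/2$. ∎

## References

[1] J. T. Slagel, J. Chung, M. Chung, D. Kozak and L. Tenorio. Sampled Tikhonov regularization for large linear inverse problems. *Inverse Problems*, 35:114008, 2019. arXiv:1812.06165.

[2] J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Sampled limited memory methods for massive linear inverse problems. *Inverse Problems*, 36:054001, 2020. arXiv:1912.07962.

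[3] J. Chung, M. Chung, J. T. Slagel and L. Tenorio. Stochastic Newton and quasi-Newton methods for large linear least-squares problems. arXiv:1702.07367, 2017.

[4] J. T. Slagel. *Row-Action Methods for Massive Inverse Problems*. PhD thesis, Virginia Tech, 2019.

[5] E. Newman, J. Chung, M. Chung and L. Ruthotto. slimTrain: a stochastic approximation method for training separable deep neural networks. arXiv:2109.14002, 2021.

[6] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM Journal on Optimization*, 29:2257–2290, 2019.

[7] A. Khaled and C. Jin. Faster federated optimization under second-order similarity. *International Conference on Learning Representations*, 2023.

[8] P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941, 2024.

[9] E. N. Epperly, G. Goldshlager and R. J. Webber. Randomized Kaczmarz with tail averaging. arXiv:2411.19877, 2024.

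[10] H. B. McMahan. A unified view of regularized dual averaging and mirror descent with implicit updates. arXiv:1009.3240, 2010.

[11] K. Chen and F. Orabona. Generalized implicit follow-the-regularized-leader. arXiv:2306.00201, 2023.

[12] D. P. Bertsekas. Incremental least squares methods and the extended Kalman filter. *SIAM Journal on Optimization*, 6:807–822, 1996.

[13] M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM Journal on Control and Optimization*, 53, 2015.

[14] T. Jahn and B. Jin. On the discrepancy principle for stochastic gradient descent. arXiv:2004.14625, 2020.

[15] R. R. Real, S. Schwab and F. Werner. A batched discrepancy principle for stochastic Landweber–Kaczmarz iteration and its application to EIT. arXiv:2611.24333, 2026.

[16] N. Schenkels and W. Vanroose. Projected Newton method for a system of Tikhonov–Morozov equations. arXiv:1809.01627, 2018.

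[17] P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
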